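# Data Shapley Values in Nearly Linear Time for Logistic Regression in Any Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The Data Shapley value divides the validation performance of a model among its $n$ training points. A typical value has order $1/n$, and general-purpose estimators need about $n$ retrainings to resolve it. We study ridge-regularized logistic regression, and related generalized linear models, with an arbitrary number $p$ of features. Let $\kappa$ be the ratio of the squared covariate norm to the regularization strength of the summed loss. For fixed $\kappa$ and accuracy $\epsilon$, we estimate all $n$ values in time nearly linear in the size of the data. On every dataset, the error is at most $\epsilon$ times a scale that measures the largest influence of a single point. On sub-Gaussian designs with noisy labels, the error is at most $\epsilon/n$ for every point, in every dimension. The main step approximates all $n$ leave-one-out models, including the part that a Newton step misses, using polylogarithmically many shared linear solves. We also show that methods which only evaluate the utility need $\Omega(n/\log n)$ evaluations. Under the Strong Exponential Time Hypothesis, the exponential dependence on $\kappa$ in the leave-one-out step is necessary.

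## 1 Introduction

Data valuation asks how much each training observation contributed to a fitted model. A standard answer is the Data Shapley value (Shapley, 1953; Ghorbani and Zou, 2019; Jia et al., 2019a), which averages the effect of adding an observation over subsets of the others. The values sum to the total improvement in validation loss. An estimate is therefore informative only if its error is small compared with $1/n$.

General-purpose estimators reach this resolution by retraining on the order of $n$ times (Maleki et al., 2013; Jia et al., 2019a; Musco and Witter, 2025). Nearest-neighbor rules admit a nearly linear algorithm (Jia et al., 2019b). For logistic regression, Jia et al. (2019a) proposed influence functions as a heuristic substitute for retraining. A Newton step is more accurate, but its guarantees are still too weak. When $p\asymp n$, it has parameter error $\widetilde O(n^{-1/2})$ on Gaussian designs, and the risk gradient has norm $\widetilde O(n^{-1/2})$ (Shang et al., 2026). The resulting error bound is as large as the value itself. On general designs, the Newton step can have constant relative error.

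We ask the following question: **can all Data Shapley values of logistic regression be resolved at nearly the cost of training it once, whatever the dimension?** We answer affirmatively for bounded covariates and a constant ridge penalty on the summed loss. This is a penalty of order $1/n$ on the averaged loss, so deleting one point can change a prediction by a constant.

- **All refits from shared solves.** We approximate every model obtained by adding or deleting one point, to any prescribed accuracy and with no distributional assumption. In particular, all leave-one-out predictions can be approximated in nearly linear time.
- **Shapley values in nearly linear time.** We estimate all values from $\widetilde O(\epsilon^{-2})$ trainings and $\widetilde O(\epsilon^{-6})$ linear solves. For sub-Gaussian designs with noisy labels, each value is within $\epsilon/n$, so the total misallocation is at most $\epsilon$.
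- **Sharpness.** Polylogarithmically many utility evaluations cannot give this guarantee. Our leave-one-out algorithm takes almost linear time for $\kappa=o(\log n)$, and subquadratic time becomes conditionally impossible for $\kappa=\omega(\log n)$.

To our knowledge, this is the first nearly linear algorithm at this resolution for logistic regression in growing dimension. Other fast methods value a different game (Kwon et al., 2021; Wang et al., 2025), exploit locality of the predictor (Yang et al., 2026), or use local expansions (*SCALE*, 2026). Large-sample limits are studied by Tamine et al. (2026) and in *Shapley Density* (2026). The closest work technically is on approximate leave-one-out, where high-dimensional guarantees use random or approximately low-rank designs (Rahnama Rad and Maleki, 2020; Stephenson et al., 2020). Nobel et al. (2024) accelerate that approximation by randomization, whereas our target is the exact refit. We use the sketch-then-solve technique of Spielman and Srivastava (2011) and the precision sampling of Andoni et al. (2011). Our random-design analysis uses the bound of Shang et al. (2026) on a Hessian perturbation applied to a delocalized deletion direction.

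## 2 Framework and Preliminaries

### 2.1 Data valuation framework

Let $x_1,\dots,x_n\in\mathbb R^p$ be training covariates and $v_1,\dots,v_m\in\mathbb R^p$ validation covariates, with $n\ge2$. Labels are absorbed into scalar losses $\ell_j$ and $h_l$. For a coalition $S\subseteq[n]$, define
$$
F_S(\theta)=\sum_{j\in S}\ell_j(x_j^\top\theta)+\frac\lambda2\|\theta\|^2,\qquad
\theta_S=\arg\min F_S,\qquad
L(\theta)=\frac1m\sum_{l=1}^m h_l(v_l^\top\theta).
$$
The utility is $U(S)=-L(\theta_S)$. The marginal contribution of point $i$ is
$$
M_i(S)=U(S\cup\{i\})-U(S\setminus\{i\}).
$$
We write $S\triangle i$ for $S$ with the membership of $i$ reversed, and put $\kappa=1/\lambda$.

**Definition 2.1 (Data Shapley value).** Let $\mathbb E_q$ average over coalitions containing each point independently with probability $q$. Then
$$
\varphi_i=\sum_{S\not\ni i}\frac{|S|!\,(n-1-|S|)!}{n!}M_i(S)=\int_0^1\mathbb E_q[M_i(S)]\,dq. \tag{1}
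$$
The second equality is a beta integral (Owen, 1972).

The size of the values depends on the data, so we measure error on a data-dependent scale. For a positive semidefinite matrix $Q$, write $\|u\|_Q^2=u^\top Qu$.

**Definition 2.2 (Influence scale).** At a coalition $S$, let $H=\nabla^2F_S(\theta_S)$, and call $u_j=H^{-1}x_j$, $j\in[n]$, the influence directions. Define
$$
\Gamma(S)=\max_{j\in[n]}\Big\{|\nabla L(\theta_S)^\top u_j|+\|u_j\|^2_{\nabla^2L(\theta_S)}\Big\},\qquad
\bar\Gamma^2=\int_0^1\Big(q+\frac1n\Big)\mathbb E_q[\Gamma(S)^2]\,dq .
$$

Thus $\Gamma(S)$ measures, to second order, the largest effect of one influence direction on the validation loss. We always have $\bar\Gamma\le\max_S\Gamma(S)$. The algorithms do not need to know either quantity.

A *training* computes one $\theta_S$, and a *solve* computes one product $H^{-1}b$. We first treat both as exact; Proposition 3.3 removes this idealization. Arithmetic operations, scalar random draws, and evaluations of the losses and their derivatives have unit cost. The notation $\widetilde O$ hides fixed powers of logarithms of the problem sizes, inverse accuracies, and inverse failure probability. The symbol $C_\kappa$ denotes a quantity bounded by $e^{C\kappa}$ for an absolute constant $C$. It may change between occurrences.

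### 2.2 Sketched Newton refitting

Fix $S$. Write $\theta=\theta_S$ and $w_j=\ell_j''(x_j^\top\theta)$. Set $\chi_i=1$ if $i\notin S$, and $\chi_i=-1$ otherwise.

**The refit equation.** Let $[t]$ be the projection of $t$ onto $[-\kappa,\kappa]$. Define
$$
r_j(t)=\int_0^t\big(\ell_j''(x_j^\top\theta+[s])-w_j\big)\,ds,\qquad
g_i(t)=\ell_i'(x_i^\top\theta)+\int_0^t\ell_i''(x_i^\top\theta+[s])\,ds .
$$
These correspond to extending each loss quadratically outside an interval, as in Liu and Sidford (2020). Each can be evaluated in constant time. The displacement $\delta_i^*=\theta_{S\triangle i}-\theta$ is a fixed point of
$$
\Psi_i(\delta)=-\chi_i\,g_i(x_i^\top\delta)\,u_i-\sum_{j\in S}r_j(x_j^\top\delta)\,u_j. \tag{2}
$$
A single Newton step returns a multiple of $u_i$ and omits the sum. Evaluating the sum directly for every $i$ would take quadratic time.

**Sparse corrections.** The coefficients in the sum have $\ell_1$ norm at most $e^\kappa\|\delta\|_H^2$. A small weighted sample therefore approximates it, as in Maurey's empirical method. Lemma A.2 obtains such a sample from a short linear sketch of
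$$
z=(\sqrt{w_j}\,x_j^\top\delta)_{j\in S}.
$$
It returns a list of triples $(j,\hat z_j,\pi_j)$, consisting of an index, an estimated entry, and a sampling weight. Indices with $w_j=0$ are omitted, since then $r_j=0$.

We also need $x_i^\top\delta$. Write $H=E^\top E$, where $E$ stacks the rows $\sqrt{w_j}x_j^\top$, $j\in S$, above $\sqrt\lambda I$. Then $x_i^\top\delta=\langle Eu_i,E\delta\rangle$. A Gaussian projection with $\widetilde O(\eta^{-2})$ rows gives an estimate $\hat t_i$ with error at most $\eta\|u_i\|_H\|\delta\|_H$, with high probability. Set
$$
\widehat\Psi_i(\delta)=-\chi_i\,g_i(\hat t_i)\,u_i-\sum_{\rm list}\pi_j^{-1}r_j(\hat z_j/\sqrt{w_j})\,u_j. \tag{3}
$$

**Shared solves.** Every iterate is stored as a sparse coefficient vector $c$, representing $\delta=\sum_jc_ju_j$. The directions $u_j$ are never formed. Each sketch above is a linear map $\mathcal L$ on $\mathbb R^p$. We *tabulate* it by computing $\mathcal LH^{-1}$, with one solve per row, and then $\mathcal Lu_j=(\mathcal LH^{-1})x_j$ for all $j$. The sketch of any sparse iterate is a short sum of table entries.

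**Validation loss.** Put $\omega_l=h_l''(v_l^\top\theta)/m$. Define $b_l$ by $b_l(0)=b_l'(0)=0$ and $b_l''(t)=h_l''(v_l^\top\theta+[t])/m$. The nonlinear part of the change in $L$ is
$$
B(\delta)=\sum_lb_l(v_l^\top\delta).
$$
Applying the same sampler to $(\sqrt{\omega_l}\,v_l^\top\delta)_l$ gives the estimate $\widehat B(\delta)=\sum_{\rm list}\pi_l^{-1}b_l(\hat z_l/\sqrt{\omega_l})$.

> **Algorithm 1: All single-point refits of a coalition**
>
> **Input:** coalition $S$, sketch accuracy $\eta$, failure probability $\zeta$.
>
> 1. Train $\theta=\theta_S$. Set $A=e^{2\kappa}$, $T=\lceil A^2\log(1/\eta)\rceil$, and $\delta_i^0=0$ for all $i$.
> 2. For $k=0,\dots,T-1$, tabulate fresh sketches and set, for all $i$,
> $$\delta_i^{k+1}=(1-A^{-1})\delta_i^k+A^{-1}\widehat\Psi_i(\delta_i^k).$$
> 3. With fresh sketches, set $\hat\delta_i=\widehat\Psi_i(\delta_i^T)$ and $\widehat P_i=x_i^\top\theta+\hat t_i$.
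> 4. Tabulate $\nabla L(\theta)^\top$ and a fresh validation sketch. Set
> $$\widehat M_i=-\chi_i\big(\nabla L(\theta)^\top\hat\delta_i+\widehat B(\hat\delta_i)\big).$$
>
> **Output:** $(\hat\delta_i,\widehat P_i,\widehat M_i)$ for all $i\in[n]$.

Step 2 reaches only accuracy $C_\kappa\eta$ in the $H$-norm, which does not by itself resolve a Shapley value. Step 3 converts this into accuracy relative to the largest influence direction, in any prespecified seminorm $\|\cdot\|_Q$.

**Sampling coalitions.** To estimate (1), draw $q$ from the density
$$
f(q)=\frac1{(q+1/n)\log(n+1)},\qquad 0\le q\le1.
$$
Then draw $S$ with inclusion probability $q$, run Algorithm 1, and record $(\widehat M_i/f(q))_{i\le n}$. The estimate $\hat\varphi$ is the coordinatewise median of means of independent repetitions.

## 3 Main theoretical contributions

Table 1 collects the guarantees. All proofs are in the Supplementary Materials.

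**Table 1.** Guarantees for fixed $\kappa$, simultaneously over all $i$. With iterative solvers, the second and third errors gain an arbitrarily small inverse-polynomial term.

| Quantity | Data | Error | Trainings | Total operations |
|---|---|---|---|---|
| Leave-one-out predictions | Arbitrary | $\epsilon$ | $1$ | $\widetilde O(np\,\epsilon^{-6})$ |
| Contributions $M_i(S)$ | Arbitrary | $\epsilon\,\Gamma(S)$ | $1$ | $\widetilde O((n+m)p\,\epsilon^{-6})$ |
| Shapley values | Arbitrary | $\epsilon\,\bar\Gamma$ | $\widetilde O(\epsilon^{-2})$ | $\widetilde O((n+m)p\,\epsilon^{-8})$ |
| Shapley values | A3 below | $\epsilon/n$ | $\widetilde O(\epsilon^{-2})$ | $\widetilde O((n+m)p\,\epsilon^{-8})$ |

### 3.1 Assumptions

- **A1 (Normalization).** All $\|x_j\|,\|v_l\|\le1$, and $0<\lambda\le1$.
- **A2 (Losses).** Every training and validation loss $\ell$ is convex and $C^3$, with $|\ell'|\le1$ and $|\ell'''|\le\ell''$.

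Covariates of norm at most $R$, with any $\lambda>0$, reduce to A1 by rescaling, with $\kappa=\max\{1,R^2/\lambda\}$. The last condition in A2 is the generalized self-concordance of Bach (2010). The logistic loss satisfies A2 with any label and offset. The next assumption is used only in Theorem 3.4.

- **A3 (Random design).** The training and validation pairs $(x,y)$ are i.i.d., with $y\in\{-1,1\}$, loss $\log(1+e^{-yt})$, and $m\ge n$. For constants $K,b>0$ and every unit vector $u$,
$$
\|\sqrt p\,x^\top u\|_{\psi_2}\le K,\qquad \mathbb E(-y\sqrt p\,x^\top u)_+\ge b .
$$

For example, $x$ may be uniform on the unit sphere or on $\{\pm p^{-1/2}\}^p$, with any labeling rule followed by independent flips of constant probability. No relation between $n$ and $p$ is imposed.

### 3.2 Arbitrary data

**Theorem 3.1 (All single-point refits).** Suppose A1–A2 hold. Fix $S\subseteq[n]$ and $\epsilon,\zeta\in(0,1/2)$. Algorithm 1, with $\eta=\epsilon/C_\kappa$, uses one training, $C_\kappa\widetilde O(\epsilon^{-4})$ solves, and $C_\kappa\widetilde O((n+m)p\,\epsilon^{-6})$ other operations. Each $\hat\delta_i$ is a combination of $C_\kappa\widetilde O(\epsilon^{-2})$ influence directions.

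For every fixed $Q\succeq0$, with probability at least $1-\zeta$, the following hold for all $i$:

1. $\|\theta_S+\hat\delta_i-\theta_{S\triangle i}\|_Q\le\epsilon\max_j\|u_j\|_Q$;
2. $|\widehat P_i-x_i^\top\theta_{S\triangle i}|\le\epsilon$;
3. $|\widehat M_i-M_i(S)|\le\epsilon\,\Gamma(S)$.

The matrix $Q$ is not an input. Taking $Q=vv^\top$ controls the effect of every training point on the prediction at a test point $v$. Taking $S=[n]$ in the second conclusion gives leave-one-out cross-validation.

**Theorem 3.2 (Data Shapley values).** Suppose A1–A2 hold, and let $\epsilon,\zeta\in(0,1/2)$. With $C_\kappa\widetilde O(\epsilon^{-2})$ trainings, $C_\kappa\widetilde O(\epsilon^{-6})$ solves, and $C_\kappa\widetilde O((n+m)p\,\epsilon^{-8})$ other operations, the estimator of Section 2.2 satisfies
$$
\mathbb P\Big(\max_i|\hat\varphi_i-\varphi_i|\le\epsilon\,\bar\Gamma\Big)\ge1-\zeta .
$$

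**Proposition 3.3 (Arithmetic work).** Let $\xi\in(0,1/2)$. Each training and solve can be replaced by an iterative routine using $\widetilde O(\kappa np)$ operations, with logarithmic dependence on $1/\xi$. Conclusions 2 and 3 of Theorem 3.1, and Theorem 3.2, then hold with an additional error $\xi$.

### 3.3 Random designs

**Theorem 3.4 (Resolution $\epsilon/n$ in every dimension).** Suppose A1–A3 hold. There is a constant $C=C(\kappa,K,b)$ such that, with probability at least $1-n^{-2}$ over the data,
$$
\bar\Gamma\le C\log^2(en)/n .
$$
Consequently, for fixed $\kappa,K,b$, one can compute $\hat\varphi$ in $\widetilde O((n+m)p\,\epsilon^{-8})$ operations such that, with probability at least $1-n^{-2}-\zeta$,
$$
\max_i|\hat\varphi_i-\varphi_i|\le\epsilon/n .
$$

For $m\asymp n$ and fixed $\epsilon$, the cost is $\widetilde O(np)$. Retraining along one permutation with the same solver costs $\widetilde O(n^2p)$.

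### 3.4 Sharpness

**Theorem 3.5 (Limits of the guarantees).**

1. There is an absolute $\epsilon_0>0$ with the following property. Suppose an algorithm accesses the instance only through evaluations of $U$. If it attains error $\epsilon_0\bar\Gamma$ with probability at least $1/2$ on all logistic instances with $\kappa=1$, it needs $(n-1)/\log_2(n+1)$ evaluations in the worst case.
2. There are logistic instances with $\kappa=1$ and arbitrarily large $n$ on which one exact Newton step misestimates every $M_i([n])$ by at least a fixed positive multiple of $\Gamma([n])$.
3. Assume the randomized Strong Exponential Time Hypothesis (SETH). Let $c>0$ and $g(\kappa)=o(\kappa)$. For logistic losses with offsets, no randomized word-RAM algorithm computes all leave-one-out predictions within $1/4$, with probability $2/3$, in time $e^{g(\kappa)}n^{2-c}\operatorname{poly}(p)$.

The third statement concerns Theorem 3.1. We do not prove the corresponding hardness for the Shapley values themselves.

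## 4 Concluding Remark

For fixed $\kappa$ and accuracy, resolving all Data Shapley values of logistic regression costs only polylogarithmic factors more than reading the data. Each single-point refit is a bounded $\ell_1$ combination of influence directions, and sparse approximations to all these combinations can be found from the same few solves.

Our results concern asymptotic complexity. We have not optimized the powers of $1/\epsilon$ or tested the algorithm numerically. Reducing those powers, and treating nonsmooth losses and penalties, remain open.

# Supplementary Materials

## A Shared tools

**Notation for the proofs.** At a fixed coalition, put $G=\nabla^2L(\theta)$, $\mu_Q=\max_j\|u_j\|_Q$, and $R_0=A\sqrt\kappa$. Since $H\succeq\lambda I$, we have $\mu_H\le\sqrt\kappa$.

By A2 and Grönwall's inequality, every loss satisfies
$$
e^{-|t|}\ell''(s)\le\ell''(s+t)\le e^{|t|}\ell''(s). \tag{4}
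$$
Integrating the left inequality over $t\in\mathbb R$ and using $|\ell'|\le1$ gives $\ell''\le1$. Hence $g_i$ is 1-Lipschitz. Equation (4) also gives
$$
|r_j'(t)|\le e^\kappa w_j|t|,\qquad |b_l'(t)|\le e^\kappa\omega_l|t|. \tag{5}
$$

### A.1 The refit equation

**Lemma A.1 (Contraction and change of norm).** For every $i$, every $Q\succeq0$, and all $\delta,\delta'$, the following hold.

1. $\Psi_i(\delta_i^*)=\delta_i^*$, $\|\delta_i^*\|\le\kappa$, and $\|\delta_i^*\|_H\le R_0$. Moreover,
$$A^{-1}H\preceq\nabla^2F_{S\triangle i}(\theta_{S\triangle i})\preceq AH.$$
2. The map $\delta\mapsto(1-A^{-1})\delta+A^{-1}\Psi_i(\delta)$ is a $(1-A^{-2})$-contraction in the $H$-norm.
3. $\|\Psi_i(\delta)-\Psi_i(\delta')\|_Q\le\mu_Q\big(e^\kappa\|\delta\|_H+e^\kappa\|\delta'\|_H+\sqrt\kappa\big)\|\delta-\delta'\|_H$.
4. $\|\delta_i^*\|_Q\le C_\kappa\mu_Q$ and $|M_i(S)|\le C_\kappa\Gamma(S)$.

*Proof.* Let $\mathcal R(\delta)=H(\delta-\Psi_i(\delta))$. Because $\nabla F_S(\theta)=0$, substitution in (2) gives
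$$
\mathcal R(\delta)=\nabla F_{S\triangle i}(\theta+\delta)\qquad\text{whenever }\|\delta\|\le\kappa .
$$
The vector $\mathcal R(0)=\chi_i\ell_i'(x_i^\top\theta)x_i$ has norm at most one. Strong convexity gives $\|\delta_i^*\|\le\kappa$, so $\mathcal R(\delta_i^*)=0$.

At every $\delta$, the Jacobian of $\mathcal R$ is
$$
J(\delta)=\lambda I+\sum_{j\in S\triangle i}\ell_j''\big(x_j^\top\theta+[x_j^\top\delta]\big)x_jx_j^\top .
$$
Use (4) and $x_ix_i^\top\preceq I=\kappa\lambda I$. For the upper bound, $J\preceq(e^\kappa+\kappa)H\preceq AH$. For the lower bound,
$$
J\succeq e^{-\kappa}\Big(\lambda I+\sum_{j\in S\setminus\{i\}}w_jx_jx_j^\top\Big)\succeq\frac{e^{-\kappa}}{1+\kappa}H\succeq A^{-1}H .
$$
Integrating from $0$ to $\delta_i^*$ yields
$$
A^{-1}\|\delta_i^*\|_H^2\le-\mathcal R(0)^\top\delta_i^*\le\sqrt\kappa\,\|\delta_i^*\|_H .
$$
This proves part 1. The map in part 2 has Jacobian $I-A^{-1}H^{-1}J$. It is self-adjoint for the $H$ inner product, with spectrum in $[0,1-A^{-2}]$, which proves part 2.

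By (5) and Cauchy–Schwarz,
$$
\sum_{j\in S}|r_j(x_j^\top\delta)-r_j(x_j^\top\delta')|\le e^\kappa(\|\delta\|_H+\|\delta'\|_H)\|\delta-\delta'\|_H .
$$
Also $|g_i(x_i^\top\delta)-g_i(x_i^\top\delta')|\le\sqrt\kappa\|\delta-\delta'\|_H$. The triangle inequality in (2) proves part 3.

Since $\|\Psi_i(0)\|_Q\le\mu_Q$, parts 1 and 3 give $\|\delta_i^*\|_Q\le C_\kappa\mu_Q$. Clipping is inactive on the segment from $0$ to $\delta_i^*$, so
$$
M_i(S)=-\chi_i\big(\nabla L(\theta)^\top\delta_i^*+B(\delta_i^*)\big). \tag{6}
$$
Again by (5) and Cauchy–Schwarz,
$$
|B(\delta)-B(\delta')|\le e^\kappa(\|\delta\|_G+\|\delta'\|_G)\|\delta-\delta'\|_G. \tag{7}
$$
For $Q_0=\nabla L(\theta)\nabla L(\theta)^\top$, Definition 2.2 gives
$$
\mu_{Q_0}\le\Gamma(S),\qquad \mu_G^2\le\Gamma(S). \tag{8}
$$
Combining (6)–(8) with $B(0)=0$ finishes part 4. ∎

### A.2 Sampling from a linear sketch

We use two published results.

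**Sparse recovery** (Charikar et al., 2002; Larsen et al., 2016). For $k\ge1$, there is an explicitly generated random matrix with $k\operatorname{polylog}(N/\zeta)$ rows and a decoder with running time $k\operatorname{polylog}(N/\zeta)$. For every fixed $s\in\mathbb R^N$, with probability at least $1-\zeta$, the decoder maps the sketch of $s$ to a sparse vector $\hat s$ with
$$
\|\hat s-s\|_\infty\le k^{-1/2}\|s_{-k}\|_2 .
$$
Here $s_{-k}$ is $s$ with its $k$ largest entries in magnitude removed.

**Vector Bernstein inequality** (Pinelis, 1994). Suppose independent centered Euclidean vectors satisfy $\|Y_j\|\le a$ and $\sum_j\mathbb E\|Y_j\|^2\le V$. With probability at least $1-\zeta$,
$$
\Big\|\sum_jY_j\Big\|\le C\big(\sqrt{V\log(2/\zeta)}+a\log(2/\zeta)\big).
$$

The next lemma is a vector-valued form of precision sampling (Andoni et al., 2011). We prove the version needed here.

**Lemma A.2 (Sketched sampling).** Let $N\ge2$ and $\eta,\zeta\in(0,1/2)$. There is a random linear sketch of $\mathbb R^N$ with $\widetilde O(\eta^{-4})$ rows, and a decoder that returns $\widetilde O(\eta^{-2})$ triples $(j,\hat z_j,\pi_j)$ in time $\widetilde O(\eta^{-4})$, with the following property.

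Fix $z\in\mathbb R^N$ and $C^1$ maps $\psi_j$ from $\mathbb R$ to a Euclidean space, with $\psi_j(0)=0$ and $\|\psi_j'(t)\|\le|t|$. With probability at least $1-\zeta$,
$$
\Big\|\sum_{\rm list}\frac{\psi_j(\hat z_j)}{\pi_j}-\sum_{j=1}^N\psi_j(z_j)\Big\|\le\eta\|z\|^2 .
$$
Neither the sketch nor the decoder depends on the maps $\psi_j$.

*Proof.* Put $\Lambda=\log(N/\zeta)$ and $\tau=c\eta/\Lambda$, for a small absolute $c>0$. Each of the six high-probability statements below is given failure probability $\zeta/6$.

**Normalization.** An independent Gaussian sketch with $O(\Lambda)$ rows gives $\nu$ with $\|z\|\le\nu\le2\|z\|$. If $\nu=0$, return the empty list. Otherwise condition on $\nu$, and replace $z$ by $z/\nu$ and $\psi_j(t)$ by $\psi_j(\nu t)/\nu^2$. The decoder can make this rescaling by linearity. It now suffices to obtain error $\eta/4$ when $\|z\|\le1$.

**The sketch.** Draw independent $\alpha_j$ uniform on $(0,1]$, and let $s_j=z_j/\sqrt{\alpha_j}$. Then
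$$
\sum_j\mathbb E\min\{s_j^2,1\}=\sum_jz_j^2\big(1+\log(1/z_j^2)\big)\le2+\log N .
$$
By Chernoff's inequality, $\sum_j\min\{s_j^2,1\}\le C\Lambda$. Take $k=\lceil C\Lambda/\tau^4\rceil$. At most $k$ entries of $s$ then exceed one in magnitude, so $\|s_{-k}\|_2^2\le C\Lambda$. Sparse recovery gives $\|\hat s-s\|_\infty\le\tau^2$. Return
$$
\widehat J=\{j:|\hat s_j|\ge\tau\},\qquad \hat z_j=\sqrt{\alpha_j}\,\hat s_j,\qquad \pi_j=\min\{1,\hat z_j^2/\tau^2\}.
$$

**The ideal sample.** For $t\ne0$, put $\Phi_j(t)=\psi_j(t)\max\{1,\tau^2/t^2\}$. The returned estimate is $\sum_{j\in\widehat J}\Phi_j(\hat z_j)$. Since $\|\psi_j(t)\|\le t^2/2$,
$$
\|\Phi_j(t)\|\le\tfrac12\max\{t^2,\tau^2\},\qquad
|t|\,\|\Phi_j'(t)\|\le2\max\{t^2,\tau^2\}\quad\text{a.e.} \tag{9}
$$
Let $J=\{j:|s_j|\ge\tau\}$. Indices enter $J$ independently, with probabilities $\min\{1,z_j^2/\tau^2\}$. Hence $\sum_{j\in J}\Phi_j(z_j)$ has mean $\sum_j\psi_j(z_j)$.

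The terms with $|z_j|\ge\tau$ are deterministic. The others have norm at most $\tau^2/2$ and total second moment at most $\tau^2/4$. The vector Bernstein inequality bounds the deviation from the mean by $C\tau\Lambda$.

**The recovery error.** Define
$$
J^+=\{j:|s_j|\ge\tau-\tau^2\},\qquad J^\circ=\{j:\big||s_j|-\tau\big|\le\tau^2\}.
$$
Then $\widehat J\subseteq J^+$ and $J\triangle\widehat J\subseteq J^\circ$. We have $\mathbb E|J^+|\le4/\tau^2$ and
$$
\mathbb E|J^\circ|\le\tau^{-2}\big((1-\tau)^{-2}-(1+\tau)^{-2}\big)\le8/\tau .
$$
Since $1/\tau\ge\Lambda$, Chernoff's inequality gives $|J^+|\le C/\tau^2$ and $|J^\circ|\le C/\tau$. The decoder truncates any longer list, which changes nothing on this event.

For $j\in J^+$, we have $|\hat z_j-z_j|\le\sqrt{\alpha_j}\,\tau^2\le2\tau|z_j|$. By (9),
$$
\sum_{j\in\widehat J}\|\Phi_j(\hat z_j)-\Phi_j(z_j)\|\le C\tau\big(1+\tau^2|J^+|\big)\le C\tau .
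$$
For $j\in J^\circ$, we have $|z_j|\le|s_j|\le2\tau$. Replacing $\widehat J$ by $J$ therefore costs at most $2\tau^2|J^\circ|\le C\tau$. The total error is at most $C\tau\Lambda\le\eta/4$. ∎

## B Proofs for arbitrary data

### B.1 Proof of Theorem 3.1

**One round.** Each input $\delta$ to (3) depends only on earlier sketches, so it is fixed after conditioning on them. If $\mu_Q>0$, apply Lemma A.2 with
$$
\psi_j(t)=\frac{r_j(t/\sqrt{w_j})}{e^\kappa\mu_Q}\,Q^{1/2}u_j .
$$
Equation (5) verifies its hypothesis, and $\|z\|\le\|\delta\|_H$. Adding the error in $\hat t_i$ gives
$$
\|\widehat\Psi_i(\delta)-\Psi_i(\delta)\|_Q\le\eta\mu_Q\big(e^\kappa\|\delta\|_H^2+\sqrt\kappa\|\delta\|_H\big). \tag{10}
$$
If $\mu_Q=0$, both sides vanish.

Give each application failure probability $\zeta/(Cn(T+2))$. By a union bound, we may assume that all inner-product and validation estimates succeed. We may also assume that (10) holds for every point and round, and for the four matrices $H,G,Q_0,Q$.

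**Tracking.** Let $e_k=\|\delta_i^k-\delta_i^*\|_H$, so $e_0\le R_0$. Put $C_1=\sqrt\kappa(4e^\kappa R_0^2+2\sqrt\kappa R_0)$. If $e_k\le R_0$, Lemma A.1(2) and (10) give
$$
e_{k+1}\le(1-A^{-2})e_k+\eta C_1/A .
$$
For $\eta\le R_0/(AC_1)$, induction gives $e_k\le R_0$ for all $k$. Summing the recursion yields
$$
e_T\le\eta(R_0+AC_1)\le C_\kappa\eta .
$$

**The final correction.** By (10) and Lemma A.1(3), for each of the four matrices,
$$
\|\hat\delta_i-\delta_i^*\|_Q\le\|\widehat\Psi_i(\delta_i^T)-\Psi_i(\delta_i^T)\|_Q+\|\Psi_i(\delta_i^T)-\Psi_i(\delta_i^*)\|_Q\le C_\kappa\eta\mu_Q. \tag{11}
$$
Also $|\hat t_i-x_i^\top\delta_i^*|\le2\eta\sqrt\kappa R_0+\sqrt\kappa\,e_T\le C_\kappa\eta$. These are conclusions 1 and 2 once $\eta=\epsilon/C_\kappa$.

**Marginal contributions.** Equations (8) and (11), with Lemma A.1(4), give
$$
|\nabla L(\theta)^\top(\hat\delta_i-\delta_i^*)|\le C_\kappa\eta\Gamma(S),\qquad
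\|\hat\delta_i-\delta_i^*\|_G\le C_\kappa\eta\sqrt{\Gamma(S)},
$$
and $\|\hat\delta_i\|_G+\|\delta_i^*\|_G\le C_\kappa\sqrt{\Gamma(S)}$. By (7), $|B(\hat\delta_i)-B(\delta_i^*)|\le C_\kappa\eta\Gamma(S)$. Lemma A.2, with $\psi_l(t)=e^{-\kappa}b_l(t/\sqrt{\omega_l})$, gives
$$
|\widehat B(\hat\delta_i)-B(\hat\delta_i)|\le\eta e^\kappa\|\hat\delta_i\|_G^2\le C_\kappa\eta\Gamma(S).
$$
Conclusion 3 follows from (6).

**Work.** There are $T+2$ rounds, each with $\widetilde O(\eta^{-4})$ sketch rows. Forming and tabulating a row takes one solve and $\widetilde O((n+m)p)$ other operations. Each round adds $\widetilde O(\eta^{-2})$ indices to an iterate. Sketching and decoding one iterate thus costs $\widetilde O(T\eta^{-6})$. Summing over points and rounds gives the stated bounds. ∎

### B.2 Proof of Theorem 3.2

Let $\Lambda=\log(n+1)$. For a sampled pair $(q,S)$, put $Y_i=M_i(S)/f(q)$ and $Z=\Gamma(S)/f(q)$. Equation (1), Definition 2.2, and Lemma A.1(4) give
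$$
\mathbb EY_i=\varphi_i,\qquad \mathbb EZ^2=\Lambda\bar\Gamma^2,\qquad |Y_i|\le C_\kappa Z .
$$
Use groups of $\lceil32C_\kappa^2\Lambda/\epsilon^2\rceil$ samples. By Chebyshev's and Markov's inequalities, for each $i$ the group means satisfy
$$
|\bar Y_i-\varphi_i|\le\epsilon\bar\Gamma/2,\qquad \bar Z\le8\sqrt\Lambda\,\bar\Gamma \tag{12}
$$
with probability at least $3/4$. Take $O(\log(n/\zeta))$ independent groups. By Hoeffding's inequality, with probability at least $1-\zeta/2$, more than half of the groups satisfy (12), for each $i$.

Run Algorithm 1 at accuracy $\epsilon'=\epsilon/(16\sqrt\Lambda)$, with failure probabilities summing to $\zeta/2$. When all calls succeed, replacing $M_i$ by $\widehat M_i$ changes a group mean by at most $\epsilon'\bar Z$. Every group satisfying (12) then has error at most $\epsilon\bar\Gamma$, and so does the median. The work bounds follow from Theorem 3.1. ∎

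## C Inexact solvers and arithmetic work

*Proof of Proposition 3.3.* We use SVRG (Johnson and Zhang, 2013). Consider a $\mu$-strongly convex average of $k$ convex, $\beta$-smooth functions. SVRG reduces the expected optimality gap by a factor $\rho$ using $O((k+\beta/\mu)\log(1/\rho))$ component gradients.

The case $S=\emptyset$ is explicit. For $k=|S|\ge1$, both $F_S/k$ and $(\tfrac12u^\top Hu-b^\top u)/k$ have this form, with $\beta/\mu\le1+k\kappa$. Each gradient costs $O(p)$. Set $\xi'=\xi\eta/(e^\kappa n)^{C}$, for a sufficiently large absolute constant $C$. The number of gradients needed for accuracy $\xi'$ is $O(\kappa n)$ times a logarithmic factor.

**Training.** By Markov's inequality, SVRG returns, with the required probability, a point $\tilde\theta$ whose residual $e=\nabla F_S(\tilde\theta)$ has norm at most $\xi'$. This point exactly minimizes $F_S-\langle e,\cdot\rangle$.

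Subtract the same linear function from every $F_{S\triangle i}$. Lemma A.1 and Theorem 3.1 apply unchanged to these objectives, because the linear term cancels in the refit equation. Their minimizers are within $\kappa\xi'$ of the original ones. The function $L$ is 1-Lipschitz. The expression defining $\Gamma(S)$ is $O(n\kappa^3)$-Lipschitz in the point at which it is evaluated, since all third derivatives of the losses are at most one in magnitude. The added error is therefore $O(n\kappa^4\xi')$.

**Solves.** Start SVRG at zero, and reuse the same random choices for every right-hand side at this coalition. Its output is then $Pb$, for a matrix $P$ independent of $b$ and of the sketches. Applying the expected-error bound to the $p$ basis vectors, and then Markov's inequality, gives $\|P-H^{-1}\|_{\rm op}\le\xi'$.

The tables now contain exact sketches of $P^\top x_j$. An iterate $\delta=\sum_jc_ju_j$ is therefore sketched as $\tilde\delta=\sum_jc_jP^\top x_j$. This vector is independent of the current sketch and satisfies $\|\tilde\delta-\delta\|\le\xi'\|c\|_1$.

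We add $\|c\|_1\le C_\kappa$ to the induction in Appendix B.1. To maintain it, apply Lemma A.2 with $\psi_j(t)=t^2/2$. This gives $\sum_{\rm list}\hat z_j^2/\pi_j\le2\|z\|^2$. By (5), the coefficients in (3) then have $\ell_1$ norm at most $C_\kappa$ whenever $\|\tilde\delta\|_H\le3R_0$. The damped update is a convex combination, so it preserves the bound.

Since $\|H\|_{\rm op}\le n+1$, replacing $u_i$ by $P^\top x_i$ changes the target of $\hat t_i$ by at most $C_\kappa n\xi'$. Lemma A.1(3) controls the replacement of $\delta$ by $\tilde\delta$. Together these add at most $C_\kappa n\xi'\mu_Q\le\eta\mu_Q$ to (10). Thus the induction and (11) remain valid with a larger $C_\kappa$.

In Step 4, $\|\nabla L\|\le1$ and $G\preceq I$, so the replacement adds at most $C_\kappa\xi'$. Finally, the importance weights in Theorem 3.2 are at most $2\log(n+1)$. The total added error is below $\xi$. ∎

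## D The influence scale for random designs

*Proof of Theorem 3.4.* Constants here may depend on $\kappa,K,b$. Put $\Lambda=\log(en)$. Fix $S$ independently of the data, and let $k=|S|$. We show that, with probability at least $1-n^{-4}$,
$$
\Gamma(S)\le C\Lambda^{3/2}/(k+1). \tag{13}
$$
Constants are chosen so that the failure probabilities below sum to at most $n^{-4}$.

**Curvature.** We first prove
$$
H\succeq\frac{c(k+1)}{p\Lambda}I. \tag{14}
$$
If $k\le C_0(p+\Lambda)$, this follows from $H\succeq\lambda I$.

Otherwise, write $t_j(u)=y_j\sqrt p\,x_j^\top u$. For a 1-Lipschitz function $\psi$ with $\psi(0)=0$, the centered average of $\psi(t_j(u))$ has sub-Gaussian increments of size $C\|u-u'\|/\sqrt k$. Dudley's tail bound (Vershynin, 2018, Theorem 8.1.6) gives
$$
\sup_{\|u\|\le1}\Big|\frac1k\sum_{j\in S}\psi(t_j(u))-\mathbb E\psi(t_1(u))\Big|\le C\sqrt{\frac{p+\Lambda}k}.
$$
Apply this to $(-t)_+$, $|t|$, and $\min\{|t|,1\}$. For unit $u$ and any $D\ge1$,
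$$
\mathbb E\min\{|t_1(u)|,1\}\ge\big(b-\mathbb Et_1(u)^2/D\big)/D,
$$
which is at least a positive constant for a suitable fixed $D$. For large $C_0$, every unit $u$ therefore satisfies
$$
\frac1k\sum_{j\in S}(-t_j(u))_+\ge\frac b2,\qquad
\frac1k\sum_{j\in S}|t_j(u)|\le C,\qquad
\frac1k\sum_{j\in S}\min\{|t_j(u)|,1\}\ge c_1 .
$$
The logistic loss dominates $(-t)_+$, and $F_S(\theta)\le k\log2$. The first inequality thus gives $\|\theta\|\le C\sqrt p$. The second then gives $k^{-1}\sum_{j\in S}|x_j^\top\theta|\le C$.

Choose a constant $Z_0$ such that at most a $c_1/2$ fraction of $S$ has $|x_j^\top\theta|>Z_0$. Let $S_0$ be the remaining points, on which $w_j\ge c$. The third inequality and Cauchy–Schwarz give $k^{-1}\sum_{j\in S_0}t_j(u)^2\ge c_1^2/4$. This proves (14).

**Validation covariance.** Let $\Sigma_V=m^{-1}\sum_lv_lv_l^\top$. Bernstein's inequality on a $1/4$-net of the sphere gives $\|\Sigma_V\|_{\rm op}\le C(1/p+1/m)$. Using $m\ge n$, $H\succeq\lambda I$, and (14),
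$$
I/p+\Sigma_V\preceq\rho^2H,\qquad \rho^2=C\Lambda/(k+1). \tag{15}
$$
At every parameter $\vartheta$, we have $|\nabla L(\vartheta)^\top u|\le\|u\|_{\Sigma_V}$ and $\nabla^2L(\vartheta)\preceq\Sigma_V$. Hence
$$
\|\nabla L(\vartheta)\|_{H^{-1}}\le\rho,\qquad \|u_j\|_G^2\le\kappa\rho^2 .
$$
It remains to bound $a_j=\nabla L(\theta)^\top u_j$.

**Delocalization.** For each $j\in[n]$, let $\theta',H',w_l'$ denote the fit, Hessian, and weights at $S'=S\setminus\{j\}$. Put $u'=(H')^{-1}x_j$. Conditional on all other observations, $x_j$ is still sub-Gaussian. A union bound over $j$ and over $e\in\{\nabla L(\theta')\}\cup\{x_l:l\in S'\}$ gives
$$
|e^\top u'|\le C\sqrt{\Lambda/p}\,\|(H')^{-1}e\| .
$$
Only now intersect with (15). Since $H'\succeq A^{-1}H$ by Lemma A.1(1), the right side is at most $C\sqrt\Lambda\,\rho\|e\|_{H^{-1}}$. Therefore
$$
|\nabla L(\theta')^\top u'|\le C\sqrt\Lambda\,\rho^2,\qquad
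\max_{l\in S'}|x_l^\top u'|\le C\sqrt\Lambda\,\rho. \tag{16}
$$
For $j\notin S$, the first inequality is the required bound.

For $j\in S$, put $\alpha=H^{-1}\nabla L(\theta)$, so that $a_j=x_j^\top\alpha$. Expanding $H-H'$ gives
$$
(1+w_jx_j^\top u')\,a_j=\nabla L(\theta)^\top u'-\sum_{l\in S'}(w_l-w_l')(x_l^\top u')(x_l^\top\alpha).
$$
The factor on the left is at least one. The first term on the right differs from $\nabla L(\theta')^\top u'$ by at most $\|u'\|_{\Sigma_V}\|\delta_j^*\|_{\Sigma_V}\le C\rho^2$.

For the sum, we use the maximum norm of the deletion direction, as in Shang et al. (2026). By (4), $|w_l-w_l'|\le e^\kappa w_l|x_l^\top\delta_j^*|$. Cauchy–Schwarz and (16) bound the sum by
$$
e^\kappa\max_{l\in S'}|x_l^\top u'|\,\|\delta_j^*\|_H\|\alpha\|_H\le C\sqrt\Lambda\,\rho^2 .
$$
This proves (13).

**Averaging over coalitions.** Draw $q$ uniformly, and then draw $S$ with inclusion probability $q$. By Fubini's theorem and Markov's inequality, outside a data event of probability $n^{-2}$, the coalitions violating (13) have probability at most $n^{-2}$. Since $\Gamma(S)\le\kappa+\kappa^2$ always, they contribute at most $Cn^{-2}$ to $\bar\Gamma^2$.

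For the other coalitions, the binomial bound $\mathbb E_q[1/((k+1)(k+2))]\le(nq)^{-2}$ gives $\mathbb E_q[(k+1)^{-2}]\le8/(nq+1)^2$. Hence
$$
\bar\Gamma^2\le\frac C{n^2}+\frac{C\Lambda^3}{n^2}\int_0^1\frac{dq}{q+1/n}\le\frac{C\Lambda^4}{n^2}.
$$
Finally, apply Theorem 3.2 at accuracy $\epsilon/(C\Lambda^2)$, and Proposition 3.3 with $\xi=\epsilon/(2n)$. ∎

## E Proof of Theorem 3.5

**Utility evaluations.** Take $p=m=n$, $\lambda=1$, and all losses equal to $\ell(t)=\log(1+e^{-t})$. Let $x_i=e_i$ and $v_i=\beta_ie_i$, where $e_i$ are the standard basis vectors and $\beta\in\{0,1\}^n$. Then $\theta_S=t_1\mathbf 1_S$, where $t_1>0$ solves $t+\ell'(t)=0$. With $c_0=\ell(0)-\ell(t_1)>0$,
$$
U(S)=-\log2+\frac{c_0}n\sum_{i\in S}\beta_i,\qquad \varphi_i=\frac{c_0\beta_i}n,\qquad \bar\Gamma\le\frac2n .
$$
An estimate with $\epsilon_0=c_0/5$ determines $\beta$. We use the coin-weighing count of Erdős and Rényi (1963). Each evaluation has at most $n+1$ possible answers. For uniform $\beta$ and any fixed random seed, $N$ evaluations recover $\beta$ with probability at most $(n+1)^N2^{-n}$. This proves part 1.

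**One Newton step.** Keep the same loss and $\lambda$. Take two training copies and one validation copy of each of $e_1,\dots,e_{n/2}$. Every coordinate of the full fit equals the root $t_2>t_1$ of $t+2\ell'(t)$. Deleting a point changes one coordinate to $t_1$.

The function $t+\ell'(t)$ is increasing, and strictly concave for $t>0$. One Newton step from $t_2$ therefore returns a constant $t'<t_1$. The error in the marginal contribution is $2(\ell(t')-\ell(t_1))/n$, whereas $\Gamma([n])\le4/n$. This proves part 2.

**Dependence on $\kappa$.** We use the following result of Rubinstein (2018), in the form given by Chen (2018). Let $d=\omega(\log N)$ and $d=N^{o(1)}$. Under SETH, no $N^{2-\Omega(1)}$-time algorithm approximates the maximum inner product between two sets of $N$ vectors in $\{0,1\}^d$ within additive error $o(d)$. Alman and Song (2023) use the same source of hardness for attention.

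Suppose the algorithm in part 3 exists. Put $\Lambda=\lceil\log N\rceil$ and $d=\Lambda^2$. Pad the two sets on disjoint coordinates so that every vector has $d$ ones, and divide by $\sqrt d$. This gives sets $\mathcal A,\mathcal B$ of unit vectors in $\mathbb R^{3d}$ with nonnegative inner products.

Since $g(\kappa)=o(\kappa)$, we can choose an integer $\kappa\le\Lambda^2$ with $\kappa/\Lambda\to\infty$ and $g(\kappa)=o(\Lambda)$. Put $\gamma=8\Lambda/\kappa=o(1)$. Fix a threshold $t\in[0,1]$, and set $D=\kappa(t+\gamma/2)$.

Use $\lambda=1/\kappa$ and losses $s\mapsto\log(1+e^{o-s})$. Include the points $\pm a$ with offset $o=2\kappa$ for each $a\in\mathcal A$. Include the points $\pm b$ with offset $o=-D$ for each $b\in\mathcal B$. Each pair contributes an even convex function $W$ of its prediction, with
$$
W'(s)=\sigma(o+s)-\sigma(o-s),\qquad \sigma(s)=1/(1+e^{-s}).
$$
Delete the point $-a$. Let $\vartheta$ be the resulting fit and $s=a^\top\vartheta$, so that the leave-one-out prediction is $-s$.

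Suppose first that $a^\top b\le t$ for every $b\in\mathcal B$. At the parameter $\kappa a$, each complete pair has gradient norm at most $e^{-\kappa\gamma/2}\le N^{-4}$. The ridge term and the unpaired point $a$ together have gradient norm at most $e^{-\kappa}\le N^{-4}$. Strong convexity gives $|s-\kappa|\le2\kappa N^{-3}\le1/4$ for large $N$.

Suppose next that $a^\top b\ge t+\gamma$ for some $b$. We claim that $s\le\kappa-1$. Assume otherwise. Taking the inner product of the stationarity equation with $\vartheta$ gives
$$
\frac{\|\vartheta\|^2}\kappa+\sum_{\text{complete pairs }\pm x}(x^\top\vartheta)\,W'(x^\top\vartheta)=\sigma(2\kappa-s)\,s\le s .
$$
All terms in the sum are nonnegative. Hence $\|\vartheta\|^2\le\kappa s$ and
$$
\|\vartheta-\kappa a\|^2\le\kappa(\kappa-s)<\kappa .
$$
Since $\sqrt\kappa\le\Lambda\le\kappa\gamma/2$, it follows that $b^\top\vartheta\ge D$. The pair $\pm b$ then contributes at least $D/4\ge\Lambda$ to the sum. Using $\|\vartheta\|\ge s$, we obtain $\Lambda\le s-s^2/\kappa<1$, a contradiction.

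Predictions with error $1/4$ distinguish the two cases for every $a$. Test the $O(1/\gamma)$ thresholds $t\in\gamma\mathbb Z\cap[0,1]$, repeating each test to reduce its failure probability. This approximates the original maximum inner product within $2\gamma d=o(d)$, in time $N^{2-c+o(1)}+N^{1+o(1)}$, and contradicts SETH. ∎
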